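# Sharp violation estimates for quadratic minimization and variational inequalities with countable random constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Draw $n$ constraints independently from a countable family of closed convex sets in a $d$-dimensional Hilbert space, and minimize a strongly positive quadratic function under them. We estimate the distance from the minimizer to the next constraint. Distances are measured in the energy norm, and the family is assumed to have a common point within distance one of the unconstrained solution. For fixed $\eta>0$, the worst mean square distance has order $\sqrt d/n$ if $n\ge(1+\eta)d$, and order one if $n\le(1-\eta)d$. The classical bound is $d/n$. For variational inequalities with strongly positive linear operators of angle at most $\theta<\pi/2$, the first order becomes $d^{1/2+\theta/\pi}/n$. In infinite dimension, if each constraint depends on at most $k$ linear functionals, the worst order is $\min\{1,(k+\log n)/n\}$.

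*2020 Mathematics Subject Classification.* 47J20, 90C15, 90C34, 47H09.

*Key words and phrases.* Quadratic minimization, countable constraints, variational inequality, strongly positive operator, scenario approach.

## 1. Introduction

Let $D_0,D_1,\dots$ be closed convex subsets of a real Hilbert space $H$ with nonempty intersection $D$. Given $u\in H$ and a strongly positive self-adjoint operator $A$, consider the problem

$$\min\Big\{\frac12\langle Ax,x\rangle-\langle u,x\rangle : x\in D\Big\}.$$

Its solution is the point $z\in D$ satisfying

$$\langle Az-u,\,y-z\rangle\ge0\quad\text{for all }y\in D. \tag{1.1}$$

This variational inequality has a unique solution even if $A$ is not self-adjoint.

When the constraints are the fixed point sets of finitely many nonexpansive mappings, the minimization problem is solved by the iterations of Yamada, Ogura, Yamashita and Sakaniwa [20] and Xu [19]. Kirihara, Kurokawa and Takahashi [10] treated a sequence $T_1,T_2,\dots$ of mappings. They proved strong convergence of

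$$x_{n+1}=\beta_nu+(I-\beta_nA)W_nx_n,$$

where $W_n$ is the W-mapping [17] formed from $T_1,\dots,T_n$.

At any finite stage, only finitely many constraints have been used. If we stop adding constraints after the $n$-th, the iteration converges to the solution $z_n$ of the truncated problem. How far is $z_n$ from the constraints which were left out? For an arbitrary enumeration there is no rate, since the only relevant constraint may come arbitrarily late. We therefore draw the constraints $C_1,C_2,\dots$ independently from an arbitrary distribution on the family, and study

$$\Delta_n=\operatorname{dist}(z_n,C_{n+1}).$$

The distance is taken in the norm $\|x\|_A=\langle Ax,x\rangle^{1/2}$. We scale the problem so that $D$ has a point within distance one of $A^{-1}u$.

The probability of a violation is well understood. If $\dim H=d$, then

$$\mathbb P(\Delta_n>0)\le\frac d{n+1}, \tag{1.2}$$

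and equality can occur. See Gärtner and Welzl [7], Calafiore and Campi [3], Campi and Garatti [4], and, for variational inequalities, Paccagnan and Campi [13]. It follows that $\mathbb E\Delta_n^2=O(d/n)$. The size of the violation has been estimated under regularity assumptions on the family and the distribution [9]. For arbitrary empirical minimizers of convex losses, Feldman [5] showed that linear dependence on $d$ is necessary; see also [16].

In this paper we determine the worst-case size of $\Delta_n$ without regularity assumptions. It depends on the angle $\theta\in[0,\pi/2)$ of a sector containing the numerical range of $A$. Quadratic minimization is the case $\theta=0$. The suprema below are taken over all families, distributions and operators of angle at most $\theta$. The constants depend only on $\theta$ and a fixed $\eta>0$.

* If $n\ge(1+\eta)d$, then for $0<\tau\le\tau_0(\theta)$,
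$$\sup\mathbb E\Delta_n^2\asymp\frac{d^{1/2+\theta/\pi}}n,\qquad \sup\mathbb P(\Delta_n>\tau)\asymp\frac{\min\{d,\ \sqrt d\,\tau^{-2\pi/(\pi-2\theta)}\}}n .$$
* If $1\le n\le(1-\eta)d$, then $\sup\mathbb E\Delta_n^2\asymp1$. In particular, there is no uniform rate in infinite dimension.
* If $d=\infty$ and each constraint depends on at most $k$ linear functionals, then $\sup\mathbb E\Delta_n^2\asymp\min\{1,(k+\log n)/n\}$.

Thus, for quadratic minimization, the number of constraints needed to guarantee a small mean square violation $\varepsilon$ has order $d+\sqrt d/\varepsilon$, whereas (1.2) gives $d/\varepsilon$. We do not determine the order of $\mathbb E\Delta_n^2$ in the transition region $n/d\to1$.

The finite-dimensional upper bound combines two facts. First, $m$ successive changes of the solution have total squared length $O(m^{2\theta/\pi})$. Second, for $n\ge2d$, the law of $z_n$ is dominated by a constant times its average over about $n/\sqrt d$ neighboring values of $n$.

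## 2. Preliminaries

Let $H$ be a real separable Hilbert space of dimension $d$, where $1\le d\le\infty$. For a nonempty closed convex set $F$, we write $P_F$ for the metric projection and $N_F(x)$ for the normal cone at $x$. We say that $F$ has *rank at most $k$* if it is invariant under the translations of a closed subspace of codimension at most $k$. Half-spaces and hyperplanes have rank one.

A bounded linear operator $A$ is *$\gamma$-strongly positive* if $\gamma>0$ and $\langle Ax,x\rangle\ge\gamma\|x\|^2$ for all $x$. It has *angle at most $\theta$* if

$$|\langle Ax,y\rangle-\langle x,Ay\rangle|\le2\tan\theta\,\|x\|_A\|y\|_A\quad\text{for all }x,y\in H.$$

Every strongly positive operator has this property for some $\theta<\pi/2$. We fix $\theta\in[0,\pi/2)$ and put

$$b=1-\frac{2\theta}\pi,\qquad p=\frac2b,\qquad \rho=\frac1{\cos\theta}.$$

From now on, the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\theta$.

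A *problem* consists of the following data:

* a strongly positive operator $A$ of angle at most $\theta$, and a vector $u$;
* finitely or countably many closed convex sets $D_i$ with a common point $x^*$ such that $\|x^*-A^{-1}u\|_A\le1$;
* a probability distribution on the indices $i$.

The sets $C_1,C_2,\dots$ are independent draws from this distribution. The point $z_n$ solves (1.1) on $C_1\cap\dots\cap C_n$, and $\Delta_n$ is its distance from $C_{n+1}$ in $\|\cdot\|_A$.

Translate $A^{-1}u$ to the origin and replace the inner product by $\frac12(\langle Ax,y\rangle+\langle x,Ay\rangle)$. This changes neither $\Delta_n$ nor the ranks. Hence, until the end of Section 4, we may assume that

$$u=0,\qquad A=I+K,\qquad K^*=-K,\qquad\|K\|\le\tan\theta,\qquad\|x^*\|\le1.$$

Then $\|\cdot\|_A=\|\cdot\|$ and $\|A\|\le\rho$. Every self-adjoint operator becomes $I$, so an example with $A=I$ gives an example for each self-adjoint strongly positive operator.

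**Lemma 2.1.** *For each nonempty closed convex set $F$, the inequality (1.1) on $F$ has a unique solution $z(F)$. If $x^*\in F$, then $\|z(F)\|\le\rho$. If $P_{F_j}\to P_F$ pointwise, then $z(F_j)\to z(F)$.*

*Proof.* For $\lambda=\cos^2\theta$ we have $\|I-\lambda A\|\le\sin\theta<1$. The solutions are the fixed points of the contraction $P_F(I-\lambda A)$. This gives the first and last assertions. For the second, note that $z=z(F)$ satisfies $\|z\|^2=\langle Az,z\rangle\le\langle Az,x^*\rangle\le\rho\|z\|$. □

The projections converge pointwise if $F_j$ decreases to $F$. They also do so if the sets are compact and converge in the Hausdorff metric.

We use two standard results.

**Lemma 2.2** ([14, Corollary 23.8.1]). *If closed convex sets $F_1,\dots,F_n\subset\mathbb R^d$ have a common interior point, then $N_{\bigcap F_i}(x)=\sum_iN_{F_i}(x)$ for all $x\in\bigcap F_i$.*

**Lemma 2.3.** (1) *The space $\mathbb R^{6N}$ contains $2^N$ unit vectors whose pairwise inner products are at most $1/2$.*

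(2) *There is a set $\mathcal N$ of at most $3^k$ unit vectors in $\mathbb R^k$ such that $\max_{e\in\mathcal N}\langle e,x\rangle\ge\|x\|/2$ for all $x$.*

*Proof.* Take a maximal set of unit vectors in $\mathbb R^k$ with pairwise distances at least one. Maximality and a comparison of volumes give (2). The caps $\{x:\langle e,x\rangle\ge1/2\}$ cover the sphere, and each has normalized measure at most $e^{-k/8}$ [1, Lemma 2.2]. Taking $k=6N$ gives (1). □

A problem in a subspace $Y$ extends to $H$, with the same $\Delta_n$ and the same ranks, by using $D_i\times Y^\perp$ and $A\oplus I$. The next example will cover small values of the parameters.

**Lemma 2.4.** *For each $n\ge1$ there is a problem in $\mathbb R$ with $A=I$ and $\mathbb P(\Delta_n=1)\ge1/(6n)$.*

*Proof.* Draw $\{1\}$ with probability $1/(n+1)$ and $\mathbb R$ otherwise. Then $\mathbb P(\Delta_n=1)=\big(\frac n{n+1}\big)^n\frac1{n+1}$. □

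## 3. Strongly positive operators and random constraints

We call $y_0,\dots,y_m$ a *chain* if

$$\langle Ay_s,\,y_t-y_s\rangle\ge0\quad\text{whenever }s<t.$$

Solutions on decreasing sets form a chain, and every subsequence of a chain is a chain.

In the next proof we add these inequalities with nonnegative weights and pass to the Fourier transform. This is the device behind the multipliers of Zames and Falb [21].

**Lemma 3.1.** *Let $y_0,\dots,y_m$ be a chain with $\|y_s\|\le\rho$ for all $s$. Then*

$$\sum_{s<m}\|y_{s+1}-y_s\|^2\lesssim m^{1-b}. \tag{3.1}$$

*If $\theta=0$, the sum is at most $1$. For every $\theta$ and $\tau>0$, the number of $s$ with $\|y_{s+1}-y_s\|>\tau$ is $\lesssim\tau^{-p}$.*

*Proof.* If $\theta=0$, then $\|y_{s+1}-y_s\|^2\le\|y_{s+1}\|^2-\|y_s\|^2$, and the sum telescopes.

Let $\theta>0$, so that $0<b<1$. For $|\zeta|\le1$ the binomial series gives

$$(1-\zeta)^b=\sum_{h\ge1}w_h(1-\zeta^h),\qquad w_h\ge0,\qquad \sum_{h>s}w_h=\prod_{j=1}^s\Big(1-\frac bj\Big)\le(s+1)^{-b}.$$

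Put $x_s=y_s-y_m$ for $0\le s\le m$, and $x_s=0$ for all other integers $s$. For $s\ge0$ and $h\ge1$, the chain condition gives

$$\langle Ax_s,\,x_s-x_{s+h}\rangle\le\langle Ay_m,\,x_{s+h}-x_s\rangle .$$

The left side vanishes for $s<0$. Summing over $s\ge0$, we obtain

$$\sum_{s\in\mathbb Z}\langle Ax_s,\,x_s-x_{s+h}\rangle\le-\sum_{0\le s<h}\langle Ay_m,x_s\rangle\le2\rho^3\min\{h,m\}.$$

Therefore

$$Q:=\sum_{h\ge1}w_h\sum_{s\in\mathbb Z}\langle Ax_s,\,x_s-x_{s+h}\rangle\le2\rho^3\sum_{s=0}^{m-1}(s+1)^{-b}\le\frac{2\rho^3m^{1-b}}{1-b}. \tag{3.2}$$

In the complexification of $H$, let $\hat x(\omega)=\sum_sx_se^{-is\omega}$. By Parseval's identity,

$$Q=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{Re}\Big[\overline{(1-e^{i\omega})^b}\,\langle A\hat x(\omega),\hat x(\omega)\rangle\Big]\,d\omega .$$

The number $\langle A\hat x,\hat x\rangle$ has real part $\|\hat x\|^2$, and its argument has absolute value at most $\theta$. Put $\sigma=\sin(|\omega|/2)$. The number $(1-e^{i\omega})^b$ has modulus $(2\sigma)^b\ge\sigma$, and its argument has absolute value $b(\pi-|\omega|)/2$. Since $\theta+b\pi/2=\pi/2$, the integrand is at least

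$$\sigma\sin\frac{b|\omega|}2\,\|\hat x\|^2\ge b\sigma^2\|\hat x\|^2=\frac b4|1-e^{i\omega}|^2\|\hat x\|^2 .$$

Thus $Q\ge\frac b4\sum_s\|x_{s+1}-x_s\|^2$. Together with (3.2), this proves (3.1).

Finally, for either case of $\theta$, suppose that $j\ge1$ steps are longer than $\tau$. Their endpoints form a chain with fewer than $2j$ steps. Hence $j\tau^2\lesssim(2j)^{1-b}$, which gives $j\lesssim\tau^{-2/b}$. □

The exponent $b$ is attained in the following form.

**Lemma 3.2.** *There is $c_0=c_0(\theta)\in(0,1/4]$ with the following property. For each $m\ge1$ there are a space $Y$ with $\dim Y\le2m+3$, an operator $A=I+K$ on $Y$ with $K^*=-K$ and $\|K\|\le\tan\theta$, and points $y_0,\dots,y_m$ in its unit ball such that*

$$\langle Ay_s,\,y_t-y_s\rangle\ge c_0m^{-b}\quad\text{whenever }s<t.$$

*Proof.* If $\theta=0$, take $Y=\mathbb R$ and $y_s=(1+s/m)/2$.

Let $\theta>0$, and consider on $(0,\infty)$ the measure

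$$d\mu=\frac b{\Gamma(1-b)}e^{-\omega}\omega^{-1-b}\,d\omega .$$

For $\operatorname{Re}\lambda>0$ we have $\lambda^b=\frac b{\Gamma(1-b)}\int_0^\infty(1-e^{-\lambda\omega})\omega^{-1-b}\,d\omega$. Hence

$$\int_0^\infty(e^{ih\omega}-1)\,d\mu=1-(1-ih)^b .$$

Let $h\ge1$ and $\varphi=\arctan(1/h)\le\pi/4$, and put $G(\varphi)=\sin(b\varphi)/(\sin\varphi)^b$. Using $\theta+b\pi/2=\pi/2$, we find

$$\operatorname{Re}\big[e^{-i\theta}\big(1-(1-ih)^b\big)\big]=G(\pi/2)-G(\varphi).$$

On $(0,\pi/2]$ we have $(\log G)'=b(\cot b\varphi-\cot\varphi)>0$. So this quantity is at least $c_1:=G(\pi/2)-G(\pi/4)>0$. Moreover, for some $c_2=c_2(\theta)$,

$$\int_0^{1/m}|e^{ih\omega}-1|\,d\mu\le c_2hm^{b-1},\qquad\mu([1/m,\infty))\le c_2m^b .$$

Let $Y_0$ be the complex span of the functions $g_s(\omega)=e^{is\omega}$, $0\le s\le m$, in $L^2([1/m,\infty),\mu)$. Regard it as a real Hilbert space, and let $A$ be multiplication by $1+i\tan\theta=\rho e^{i\theta}$. For $h=t-s\ge1$,

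$$\langle Ag_s,\,g_t-g_s\rangle=\rho\int_{1/m}^\infty\operatorname{Re}\big[e^{-i\theta}(e^{ih\omega}-1)\big]\,d\mu\ge\rho c_1-\rho c_2hm^{b-1}.$$

Extend $A$ by the identity to $Y=Y_0\oplus\mathbb R$, and put

$$\tilde y_s=\big(g_s,\ (\rho c_2m^b)^{1/2}(1+s/m)\big).$$

The last coordinate contributes at least $\rho c_2hm^{b-1}$. Hence $\langle A\tilde y_s,\tilde y_t-\tilde y_s\rangle\ge\rho c_1$, while $\|\tilde y_s\|^2\le5\rho c_2m^b$. Dividing by $(5\rho c_2m^b)^{1/2}$ completes the proof. □

Next we compare the laws of $z_n$ for different $n$. The decomposition (3.4) below, and the removal of degeneracy by a perturbation, come from the scenario approach [4]; see [2] for a general form. The square root in the lemma has an analogue in the bound of O'Donnell and Servedio [11] on the influences of monotone decision trees.

**Lemma 3.3.** *Let $d<\infty$. Then (1.2) holds for all $n$. If $n>d$ and $j$ is an integer with*

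$$1\le j\le J:=\frac12\sqrt{\frac{n(n-d)}d},$$

*then $j\le n-d$, and every nonnegative Borel function $\phi$ satisfies*

$$\mathbb E\phi(z_n)\le\mathbb E\phi(z_{n-j})+\mathbb E\phi(z_{n+j}).$$

*Proof.* Let $U_1,U_2,\dots$ be independent uniform variables on $(0,1)$, independent of the sets. For $\varepsilon>0$ put

$$C_i^\varepsilon=\{x:\operatorname{dist}(x,C_i)\le\varepsilon U_i\}.$$

For a finite set $S$ of positive integers, let $z_S^\varepsilon=z(\bigcap_{i\in S}C_i^\varepsilon)$, with $z_\emptyset^\varepsilon=0$. By independence, almost surely

$$\operatorname{dist}(z_S^\varepsilon,C_i)\ne\varepsilon U_i\quad\text{for all finite }S\text{ and all }i\notin S. \tag{3.3}$$

Let $B(S)$ be the set of $i\in S$ with $\operatorname{dist}(z_S^\varepsilon,C_i)=\varepsilon U_i$.

The point $x^*$ is interior to every $C_i^\varepsilon$. By Lemma 2.2, $-Az_S^\varepsilon$ is a sum of normals to the sets with indices in $B(S)$. By Carathéodory's theorem for cones, the indices in some $B'\subset B(S)$ with $|B'|\le d$ suffice. Then $z_{B'}^\varepsilon=z_S^\varepsilon$, and (3.3) forces $B'=B(S)$. Thus

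$$|B(S)|\le d,\qquad z_{B(S)}^\varepsilon=z_S^\varepsilon .$$

It follows, again by (3.3), that a subset $R$ of $S$ equals $B(S)$ if and only if $B(R)=R$ and $z_R^\varepsilon\in C_i^\varepsilon$ for all $i\in S\setminus R$.

Write $[n]=\{1,\dots,n\}$ and $q(x)=\mathbb P(x\in C_1^\varepsilon)$. Summing over the possible values of $B([n])$, we obtain, for $n\ge d$,

$$\mathbb E\phi(z_{[n]}^\varepsilon)=\sum_{r=0}^d\binom nr\,\mathbb E\Big[\mathbf 1_{\{B([r])=[r]\}}\,\phi(z_{[r]}^\varepsilon)\,q(z_{[r]}^\varepsilon)^{n-r}\Big], \tag{3.4}$$

where $0^0=1$.

Let $n>d$. Since $n\le2d(n-d)$, we have $J\le n-d$. For $r\le d$ and $j\le J$,

$$\frac{\binom{n-j}r\binom{n+j}r}{\binom nr^2}=\prod_{l=0}^{r-1}\Big(1-\frac{j^2}{(n-l)^2}\Big)\ge1-j^2\Big(\frac1{n-d}-\frac1n\Big)\ge\frac34 .$$

The arithmetic–geometric mean inequality now gives, for $0\le q\le1$,

$$\binom{n-j}rq^{n-j-r}+\binom{n+j}rq^{n+j-r}\ge\binom nrq^{n-r}.$$

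By (3.4), the desired inequality holds for the perturbed solutions. By Lemma 2.1, $z_{[n]}^\varepsilon\to z_n$ as $\varepsilon\downarrow0$. So the inequality holds for $z_n$ and all bounded continuous $\phi\ge0$. It is therefore an inequality between Borel measures, and holds for all Borel $\phi\ge0$.

For (1.2), note that $z_{[n]}^\varepsilon\notin C_{n+1}^\varepsilon$ implies $n+1\in B([n+1])$. By symmetry, this has probability at most $d/(n+1)$. If $\Delta_n>0$, then $z_{[n]}^\varepsilon\notin C_{n+1}^\varepsilon$ for all small $\varepsilon$. Fatou's lemma gives (1.2). □

## 4. Main theorems

We begin with the upper bound.

**Theorem 4.1.** *Let $d<n$ and put $d_n=d(1-d/n)$. For every problem in dimension $d$ and every $\tau>0$,*

$$\mathbb E\Delta_n^2\lesssim\frac dn\,d_n^{-1/2+\theta/\pi},\qquad\mathbb P(\Delta_n>\tau)\lesssim\frac dn\min\Big\{1,\frac{\tau^{-p}}{\sqrt{d_n}}\Big\}.$$

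*If $A$ is self-adjoint, then*

$$\mathbb E\Delta_n^2\le2\sqrt{\frac d{n(n-d)}} .$$

*Proof.* Let $J$ be as in Lemma 3.3 and put $\ell=\lfloor J\rfloor+1$. Then

$$\ell\ge J=\frac n{2d}\sqrt{d_n},\qquad J\le\frac n2 .$$

For a Borel function $\psi\ge0$, apply Lemma 3.3 to $\phi(x)=\mathbb E\psi(\operatorname{dist}(x,C_1))$ and sum over $j$. Since $C_{i+1}$ is independent of $z_i$, this gives

$$\ell\,\mathbb E\psi(\Delta_n)\le\mathbb E\sum_{|i-n|\le J}\psi(\Delta_i). \tag{4.1}$$

The points $z_i$ form a chain in the ball of radius $\rho$. Also $\Delta_i\le\|z_{i+1}-z_i\|$, and $z_{i+1}=z_i$ whenever $\Delta_i=0$.

Let $m$ be the number of $i$ with $|i-n|\le J$ and $\Delta_i>0$. There are fewer than $2\ell$ indices in this range, and each is at least $n/2$. So (1.2) gives $\mathbb Em\le4\ell d/n$. Delete repetitions from the chain and apply Lemma 3.1 and Jensen's inequality. From (4.1) with $\psi(t)=t^2$ we get

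$$\mathbb E\Delta_n^2\lesssim\frac1\ell\Big(\frac{\ell d}n\Big)^{1-b}=\frac dn\Big(\frac{\ell d}n\Big)^{-b}\lesssim\frac dn\,d_n^{-b/2}.$$

If $A$ is self-adjoint, then $\sum_i\Delta_i^2\le1$. In that case (4.1) gives $\mathbb E\Delta_n^2\le1/J$, which is the stated explicit bound.

Finally, take $\psi=\mathbf 1_{(\tau,\infty)}$. The last assertion of Lemma 3.1 gives $\mathbb P(\Delta_n>\tau)\lesssim\tau^{-p}/J$. Combining this with (1.2) completes the proof. □

If $n\ge(1+\eta)d$, then $\eta d/(1+\eta)\le d_n\le d$. In this range the next theorem shows that both estimates are sharp. The idea of labeling samples by well separated unit vectors is taken from Feldman [5].

**Theorem 4.2.** *There is $\tau_0=\tau_0(\theta)\in(0,1/5)$ such that, whenever $n\ge d$ and $0<\tau\le\tau_0$, some problem in dimension $d$ satisfies*

$$\mathbb P(\Delta_n>\tau)\gtrsim\frac{\min\{d,\sqrt d\,\tau^{-p}\}}n .$$

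*In particular, for all $n\ge d$, some problem satisfies $\mathbb E\Delta_n^2\gtrsim d^{1/2+\theta/\pi}/n$.*

*Proof.* Put $\tau_0=\frac13\sqrt{c_0/2}$. For $d<12$ use Lemma 2.4. Otherwise let

$$N=\lfloor d/12\rfloor,\qquad m=\big\lfloor\min\{\sqrt N,(\tau_0/\tau)^p\}\big\rfloor,\qquad\alpha=\sqrt{c_0m^{-b}/2}.$$

Then $m\ge1$ and $\alpha/3\ge\tau$.

*The distribution.* Draw each of the indices $1,\dots,N$ with probability $1/(4n)$, and the index $0$ otherwise. Let $S_n\subset[N]$ be the set of nonzero indices among the first $n$ draws. The events $\{i\in S_n\}$ are negatively correlated, so

$$\operatorname{Var}|S_n|\le\mathbb E|S_n|\le N/4 .$$

By the inequalities of Markov and Chebyshev, with probability at least $1/4$ the number $|S_n|$ is at most $N/2$ and within $\sqrt N$ of its mean. At most $3\sqrt N$ integers have these two properties. Let $\mathcal L$ consist of the $m$ most likely of them, or of all of them if there are fewer. Then

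$$\mathbb P(|S_n|\in\mathcal L)\ge\frac m{12\sqrt N}. \tag{4.2}$$

*The sets.* Take $Y$, $A$ and $y_0,\dots,y_m$ from Lemma 3.2. Take unit vectors $v_S\in\mathbb R^{6N}$, $S\subset[N]$, from Lemma 2.3. Extend $A$ by the identity to $Y\oplus\mathbb R^{6N}\oplus\mathbb R^N$. This space has dimension at most $12N\le d$.

Let $\nu(S)$ be the number of elements of $\mathcal L$ smaller than $|S|$, and put

$$x_S=\begin{cases}(y_{\nu(S)},\ \alpha v_S)&\text{if }|S|\in\mathcal L,\\ (y_{\nu(S)},\ 0)&\text{otherwise.}\end{cases}$$

We claim that

$$\langle Ax_S,\,x_{S'}-x_S\rangle\ge0\quad\text{whenever }S\subset S'. \tag{4.3}$$

If $|S|\notin\mathcal L$, this follows from $\nu(S')\ge\nu(S)$. If $|S|\in\mathcal L$ and $S'\ne S$, then $\nu(S')>\nu(S)$, and the left side is at least $c_0m^{-b}-2\alpha^2=0$.

For $\varepsilon>0$ define

$$w_S=(x_S,\ \varepsilon\mathbf 1_{[N]\setminus S}),\qquad D_0=\operatorname{conv}\{w_S:S\subset[N]\}.$$

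For $i\in[N]$, let $D_i$ be the face of $D_0$ on which the $i$-th coordinate of the last block vanishes. All these sets contain $w_{[N]}$, whose norm is at most one because $N\notin\mathcal L$. The coordinates of the last block are nonnegative on $D_0$, so

$$D_0\cap\bigcap_{i\in S}D_i=\operatorname{conv}\{w_{S'}:S'\supset S\}.$$

By (4.3) and Lemma 2.1, the solution on this set tends to $(x_S,0)$ as $\varepsilon\downarrow0$.

*The violation.* Let $|S|\in\mathcal L$ and $i\in[N]\setminus S$. The functional $\langle(0,v_S,0),\cdot\rangle$ has norm one. It equals $\alpha$ at $(x_S,0)$, and it is at most $\alpha/2$ on $D_i$. There are finitely many pairs $(S,i)$. Hence, for small $\varepsilon$, we have $\Delta_n>\alpha/3$ whenever $|S_n|\in\mathcal L$ and the next index lies in $[N]\setminus S_n$. By (4.2),

$$\mathbb P(\Delta_n>\tau)\ge\frac m{12\sqrt N}\cdot\frac N{8n}\gtrsim\frac{\min\{d,\sqrt d\,\tau^{-p}\}}n .$$

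For the last assertion, take $\tau=\tau_0d^{-1/(2p)}$ and use $1-1/p=1/2+\theta/\pi$. □

When $n<d$, the violation can be much larger. In the next example, some constraints record the sample and the others certify its size. Squares of polynomials are used as in Gale's construction of neighborly polytopes [6].

**Theorem 4.3.** *Let $1\le n<d\le\infty$ and $k\ge1$. There is a problem in dimension $d$, with $A=I$ and finitely many polyhedral sets of rank at most $k$, such that*

$$\mathbb P(\Delta_n>1/5)\ge c\,\frac{\min\{n,\ d-n,\ k\}}n,$$

*where $c>0$ is an absolute constant.*

*Proof.* Put $M=\lfloor\min\{n,d-n,k\}/19\rfloor$. If $M=0$, use Lemma 2.4. Otherwise let $L=6n^2$ and $0<\varepsilon<1/2$.

*The sets.* Divide $\Sigma=\{1,\dots,2ML\}$ into $2M$ cells of $L$ elements, and put $\Xi=\{j\varepsilon/(nL):1\le j\le L\}$. Assign a different vector from Lemma 2.3(1), in $\mathbb R^{12M}$, to each set of cells. For $S\subset\Sigma$, let $v_S$ be the vector assigned to the set of cells which meet $S$.

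Our space consists of the quadruples $x=(t,v,f,g)$, where $t\in\mathbb R$, $v\in\mathbb R^{12M}$, and $f,g$ are real polynomials of degrees at most $2M$ and $n$. Its norm is given by

$$\|x\|^2=t^2+\|v\|^2+\varepsilon^2(|f|^2+|g|^2),$$

where $|\cdot|$ is the Euclidean norm of the coefficients. Its dimension is $n+14M+3\le d$.

Call $(S,E)$ *admissible* if $S\subset\Sigma$, $E\subset\Xi$, $|S|\le M$ and $|S|+|E|=n$. For such a pair put

$$f_S(X)=\prod_{i\in S}(X-i)^2,\qquad g_E(X)=\prod_{\xi\in E}(X+\xi),\qquad w_{S,E}=(1,v_S,f_S,g_E).$$

Let $\Pi$ be the projection which deletes the coefficients of $g$ of degree less than $n-M$. Let $\Omega$ be the set of $x$ for which $\Pi x$ is a nonnegative combination of the vectors $\Pi w_{S,E}$. The constraints are

$$D_i=\{x\in\Omega:f(i)=0\}\quad(i\in\Sigma),\qquad D_\xi=\{x\in\Omega:g(-\xi)=0\}\quad(\xi\in\Xi).$$

They are polyhedral cones of rank at most $15M+4\le k$. We minimize the squared distance from $(1,0,0,0)$. The common point $0$ is at distance one, so this is a problem in our sense.

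*The distribution.* With probability $M/(2n)$ draw a uniform element of $\Sigma$. Otherwise draw a uniform element of $\Xi$. By Markov's inequality, more than $M$ of the first $n$ draws lie in $\Sigma$ with probability at most $1/2$. A repetition has probability at most $\binom n2/L\le1/12$. So the first $n$ draws form an admissible pair $(S,E)$ with probability at least $1/3$. Fix such a pair.

*The solution.* Let $x=(t,v,f,g)$ satisfy these $n$ constraints, and write

$$\Pi x=\sum\lambda_{S',E'}\,\Pi w_{S',E'},\qquad\lambda_{S',E'}\ge0 .$$

Then $t=\sum\lambda_{S',E'}$. Since $f$ vanishes on $S$ and each $f_{S'}$ is nonnegative, only pairs with $S'\supset S$ occur. For these pairs $|E'|\le|E|$, with equality exactly when $S'=S$.

Let $\lambda$ be the sum of the coefficients with $S'=S$. Since $|E|\ge n-M$, the polynomial $g$ has degree at most $|E|$, and its coefficient of $X^{|E|}$ is $\lambda$. It vanishes on $-E$, so $g=\lambda g_E$.

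Add the coefficients of $g$ of degree at least $n-M$. Each $g_{E'}$ is monic, has degree at least $n-M$, and has nonnegative coefficients. Hence

$$t\le\lambda g_E(1)\le\lambda e^\varepsilon,\qquad\|v-tv_S\|\le2(t-\lambda)\le2\varepsilon t .$$

The point $w_{S,E}/2$ is feasible. Comparing it with the minimizer $z_n=(t,v,f,g)$ gives

$$(1-t)^2+(1-2\varepsilon)^2t^2\le\frac12+O(\varepsilon^2).$$

Therefore $(t,v)\to(1/2,\,v_S/2)$ as $\varepsilon\downarrow0$, uniformly over the finitely many admissible pairs.

*The violation.* Suppose that the next index is an element $i$ of a cell which does not meet $S$. This has conditional probability at least $M/(4n)$. Only sets $S'$ containing $i$ occur in the representation of a point of $D_i$, and these satisfy $\langle v_S,v_{S'}\rangle\le1/2$.

So the functional $\langle v_S,v\rangle-t/2$, whose norm is $\sqrt5/2$, is nonpositive on $D_i$. Its value at $z_n$ tends to $1/4$. Since $1/(2\sqrt5)>1/5$, we obtain $\mathbb P(\Delta_n>1/5)\ge M/(12n)$ for small $\varepsilon$. □

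Taking $k=n$ shows that $\sup\mathbb E\Delta_n^2$ has order one when $n\le(1-\eta)d$, because $\Delta_n\le1+\rho$ always holds.

A bound on the rank restores a rate in infinite dimension. For half-spaces, the estimate of Srebro, Sridharan and Tewari [18] gives $O(\log^3n/n)$, and integrating margin bounds such as [8] gives $O(\log^2n/n)$. For linear equations, a single logarithm is familiar from Rudelson's inequality [15]. Our proof uses a greedy approximation, as in Zhang's covering bounds [22], but treats all scales in a single run.

**Theorem 4.4.** *Suppose that all sets of a problem have rank at most $k$, where $k\ge1$. Then, for all $n\ge1$,*

$$\mathbb E\Delta_n^2\lesssim\min\Big\{1,\frac{k+\log n}n\Big\}.$$

*If $d=\infty$, then for all $n$ and $k$ some such problem with $A=I$ attains this order.*

*Proof.* Let $S$ be a uniformly distributed $n$-element subset of $[2n]$, independent of the sets. Put $F_i=\rho^{-1}C_i$ and $w=\rho^{-1}z(\bigcap_{i\in S}C_i)$. By symmetry,

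$$n\,\mathbb E\Delta_n^2=\rho^2\,\mathbb E\sum_{i=1}^{2n}\operatorname{dist}(w,F_i)^2. \tag{4.4}$$

We have $\|w\|\le1$. The distances in (4.4) are at most $2$, and they vanish for $i\in S$.

Condition on $F_1,\dots,F_{2n}$. Choose nonzero subspaces $E_i$ of dimension at most $k$ with $F_i+E_i^\perp=F_i$. Let $\mathcal N$ be the union of the sets given by Lemma 2.3(2) in these subspaces.

Put $x_0=0$. Given $x_t$, choose $e_t\in\mathcal N$ maximizing $g_t=\langle e_t,w-x_t\rangle$, and put

$$h_t=\lfloor ng_t\rfloor/n,\qquad x_{t+1}=x_t+h_te_t,\qquad\sigma_t=2(h_t+1/n).$$

Then $\|w-x_{t+1}\|^2\le\|w-x_t\|^2-h_t^2$. So $0\le h_t\le1$ and $\sum_th_t^2\le1$. For every $i$ we also have

$$|\operatorname{dist}(w,F_i)-\operatorname{dist}(x_t,F_i)|\le\|P_{E_i}(w-x_t)\|\le2g_t\le\sigma_t .$$

Hence the set $R_t=\{i:\operatorname{dist}(x_t,F_i)>\sigma_t\}$ is disjoint from $S$. It contains every $i$ with $\operatorname{dist}(w,F_i)>2\sigma_t$.

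The set $R_t$ is determined by $(e_0,h_0,\dots,e_t,h_t)$. So it belongs to a list of at most $B^{t+1}$ sets which does not depend on $S$, where $B=2n(n+1)3^k$. Put

$$r=\lceil\log_2((n+1)B)\rceil\lesssim k+\log n .$$

A fixed set of $j$ indices is disjoint from $S$ with probability at most $2^{-j}$. Thus, except with probability

$$\sum_{t\ge0}B^{t+1}2^{-(t+1)r}\le\frac1n,$$

we have $|R_t|<(t+1)r$ for all $t$.

On this event, arrange the distances in decreasing order and divide them into blocks of length $r$. The entries of the first block are at most $2$, and those of block $t+2$ are at most $2\sigma_t$. At most $n$ entries are nonzero, so

$$\sum_i\operatorname{dist}(w,F_i)^2\le4r+4r\sum_{t<n}\sigma_t^2\le4r+32r(1+1/n)\le68r .$$

On the exceptional event the sum is at most $4n$. By (4.4), $\mathbb E\Delta_n^2\le\rho^2(68r+4)/n$. Together with $\Delta_n\le1+\rho$, this proves the upper bound.

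Now let $d=\infty$. Theorem 4.3 gives a lower bound of order $\min\{1,k/n\}$. It remains to obtain $(\log n)/n$ with rank one, for $n\ge2$. Put

$$N=\lceil\sqrt n\rceil,\qquad q=1-N^{-1/n}.$$

Then $Nq\le(N\log N)/n\le1$ and $q\ge(\log n)/(4n)$.

On $V=\{(t,x)\in\mathbb R\times\mathbb R^N:t=\sum_ix_i\}$, minimize $(t-1)^2+\|x\|^2$. Up to an additive constant, this is the squared distance from a point of the unit ball of $V$. Draw each hyperplane $\{x_i=0\}$ of $V$ with probability $q$, and $V$ itself otherwise.

Let $U\subset[N]$ be the set of indices not drawn in the first $n$ steps. The minimizer has $x_i=1/(|U|+1)$ for $i\in U$. We have $\mathbb P(i\in U)=1/N$, and negative correlation gives $\mathbb E(|U|\mid i\in U)\le2$. By Jensen's inequality,

$$\mathbb E\Delta_n^2\ge q\sum_{i=1}^N\mathbb E\frac{\mathbf 1_{\{i\in U\}}}{(|U|+1)^2}\ge\frac q9\ge\frac{\log n}{36n}. \qquad\square$$

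## 5. Applications

We first determine how many constraints have to be drawn. Let $N(d,\varepsilon)$ be the least positive integer $N$ such that $\mathbb E\Delta_n^2\le\varepsilon$ for all $n\ge N$ and all problems in dimension $d$. Define $N(d,\varepsilon,\tau)$ in the same way by the condition $\mathbb P(\Delta_n>\tau)\le\varepsilon$.

**Theorem 5.1.** *There is an absolute constant $\varepsilon_0>0$ such that, for all finite $d$, $0<\varepsilon\le\varepsilon_0$ and $0<\tau\le\tau_0$,*

$$N(d,\varepsilon)\asymp d+\frac{d^{1/2+\theta/\pi}}\varepsilon,\qquad N(d,\varepsilon,\tau)\asymp d+\frac{\min\{d,\sqrt d\,\tau^{-p}\}}\varepsilon .$$

*Proof.* The upper bounds follow from Theorem 4.1 with $n\ge2d$.

Let $N$ be either of the two numbers. For $d\ge2$, Theorem 4.3 with $n=k=\lfloor d/2\rfloor$ shows that $N\ge d/2$ if $\varepsilon_0$ is small enough. For $d=1$ this inequality is trivial. We may therefore apply Theorem 4.2 with $n=2N$, which gives the second term of each lower bound. □

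Finally we return to nonexpansive mappings and to the original inner product. Let $A$ be $\gamma$-strongly positive. Let $T_1,T_2,\dots$ be drawn independently from a countable family $\mathcal T$ of nonexpansive mappings of $H$, and let $C_i=F(T_i)$ be their fixed point sets. Then

$$\|z_n-T_{n+1}z_n\|\le2\gamma^{-1/2}\Delta_n .$$

So our upper bounds apply to this residual. The lower bounds apply as well, since in our examples we may take the metric projections as the mappings.

For comparison, we show that the dependence on the dimension disappears if the drawn constraints are imposed only approximately. The estimate is an adaptation of the usual leave-one-out argument for regularized methods [23].

**Theorem 5.2.** *Let $A$ be $\gamma$-strongly positive with angle at most $\theta$. Suppose that $\mathcal T$ has a common fixed point $x^*$ with $\|x^*-A^{-1}u\|_A\le1$. Let $x_n$ be the unique solution of*

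$$x_n=\frac1n\sum_{i=1}^nT_ix_n+\frac1{\gamma n}(u-Ax_n).$$

*Then, in every dimension,*

$$\mathbb E\|x_n-T_{n+1}x_n\|^2\le\frac{9\rho^2}{2\gamma(n+1)} .$$

*If each member of $\mathcal T$ has positive probability, then almost surely $x_n$ converges strongly to the solution $z$ of (1.1) on $\bigcap_{T\in\mathcal T}F(T)$.*

*Proof.* Put $G_i=I-T_i$. The equation reads $Ax_n-u+\gamma\sum_{i\le n}G_ix_n=0$. Its left side is Lipschitz continuous and $\gamma$-strongly monotone in $x_n$, so there is a unique solution.

For a common fixed point $y$, nonexpansiveness gives $\|G_ix\|^2\le2\langle G_ix,x-y\rangle$. Hence

$$\frac\gamma2\sum_{i\le n}\|G_ix_n\|^2\le\langle Ax_n-u,\,y-x_n\rangle. \tag{5.1}$$

Take $y=x^*$ and put $r=\|x_n-A^{-1}u\|_A$. The right side is at most $\rho r-r^2\le\rho^2/4$, so

$$\sum_{i\le n}\|G_ix_n\|^2\le\frac{\rho^2}{2\gamma}. \tag{5.2}$$

Comparing the equations for $n$ and $n+1$, we get $\|x_{n+1}-x_n\|\le\|G_{n+1}x_{n+1}\|$ from strong monotonicity. Therefore $\|G_{n+1}x_n\|\le3\|G_{n+1}x_{n+1}\|$. The point $x_{n+1}$ is a symmetric function of $T_1,\dots,T_{n+1}$. Thus (5.2) for $n+1$ gives the stated estimate.

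If all probabilities are positive, then almost surely every $T\in\mathcal T$ is drawn infinitely often. By (5.2), $x_n-Tx_n\to0$ for each $T$. By (5.1) with $y=z$,

$$\gamma\|x_n-z\|^2\le\langle Az-u,\,z-x_n\rangle .$$

Hence $\{x_n\}$ is bounded. By the demiclosedness principle [12], its weak cluster points are common fixed points. So (1.1) shows that the upper limit of the right side is at most zero, and $x_n\to z$. □

## References

[1] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, Cambridge Univ. Press, 1997, pp. 1–58.

[2] G. C. Calafiore, *Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification*, arXiv:2609.01355 (2026).

[3] G. Calafiore and M. C. Campi, *Uncertain convex programs: randomized solutions and confidence levels*, Math. Program. **102** (2005), 25–46.

[4] M. C. Campi and S. Garatti, *The exact feasibility of randomized solutions of uncertain convex programs*, SIAM J. Optim. **19** (2008), 1211–1230.

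[5] V. Feldman, *Generalization of ERM in stochastic convex optimization: the dimension strikes back*, Adv. Neural Inf. Process. Syst. **29** (2016).

[6] D. Gale, *Neighborly and cyclic polytopes*, Proc. Sympos. Pure Math. **7** (1963), 225–232.

[7] B. Gärtner and E. Welzl, *A simple sampling lemma: analysis and applications in geometric optimization*, Discrete Comput. Geom. **25** (2001), 569–590.

[8] A. Grønlund, L. Kamma and K. G. Larsen, *Near-tight margin-based generalization bounds for support vector machines*, Proc. 37th Int. Conf. on Machine Learning, 2020.

[9] T. Kanamori and A. Takeda, *Worst-case violation of sampled convex programs for optimization with uncertainty*, J. Optim. Theory Appl. **152** (2012), 171–197.

[10] I. Kirihara, Y. Kurokawa and W. Takahashi, *Strong convergence theorem for quadratic minimization problem with countable constraints*, J. Nonlinear Convex Anal. **10** (2009), 383–393.

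[11] R. O'Donnell and R. A. Servedio, *Learning monotone decision trees in polynomial time*, SIAM J. Comput. **37** (2007), 827–844.

[12] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. **73** (1967), 591–597.

[13] D. Paccagnan and M. C. Campi, *The scenario approach meets uncertain game theory and variational inequalities*, Proc. 58th IEEE Conf. on Decision and Control, 2019.

[14] R. T. Rockafellar, *Convex Analysis*, Princeton Univ. Press, 1970.

[15] M. Rudelson, *Random vectors in the isotropic position*, J. Funct. Anal. **164** (1999), 60–72.

[16] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan, *Learnability, stability and uniform convergence*, J. Mach. Learn. Res. **11** (2010), 2635–2670.

[17] K. Shimoji and W. Takahashi, *Strong convergence to common fixed points of infinite nonexpansive mappings and applications*, Taiwanese J. Math. **5** (2001), 387–404.

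[18] N. Srebro, K. Sridharan and A. Tewari, *Smoothness, low noise and fast rates*, Adv. Neural Inf. Process. Syst. **23** (2010).

[19] H. K. Xu, *An iterative approach to quadratic optimization*, J. Optim. Theory Appl. **116** (2003), 659–678.

[20] I. Yamada, N. Ogura, Y. Yamashita and K. Sakaniwa, *Quadratic optimization of fixed points of nonexpansive mappings in Hilbert space*, Numer. Funct. Anal. Optim. **19** (1998), 165–190.

[21] G. Zames and P. L. Falb, *Stability conditions for systems with monotone and slope-restricted nonlinearities*, SIAM J. Control **6** (1968), 89–108.

[22] T. Zhang, *Covering number bounds of certain regularized linear function classes*, J. Mach. Learn. Res. **2** (2002), 527–550.

[23] T. Zhang, *Leave-one-out bounds for kernel methods*, Neural Comput. **15** (2003), 1397–1437.
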